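\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\SB}{\mathrm{SUP}_{\mathrm B}}
\newcommand{\SD}{\mathrm{SUP}_{\mathrm D}}
\newcommand{\SBF}{\mathrm{SUP}^{\mathrm{sf}}_{\mathrm B}}
\newcommand{\SDF}{\mathrm{SUP}^{\mathrm{sf}}_{\mathrm D}}
\newcommand{\PDS}{\mathrm{PDS}}

\title{The Price of Dominant Strategies:\\ Tight Bounds for Multi-Task Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal matches $N$ agents to $M$ tasks, possibly at random, and pays them only on success. Each agent has one of at most $K$ private types, drawn independently across agents, which specifies a success probability and an effort cost for every task. Bollini, Castiglioni and Marchesi showed that, with a single task, dominant-strategy mechanisms are as profitable as Bayesian ones. We determine how far this equivalence fails with many tasks: the worst-case ratio between the two supremum profits is $(1+o(1))\ln n/\ln\ln n$, where $n=\min\{N,M,K\}$. The upper bound is achieved in polynomial time for any number of agents. The lower bound holds for identically distributed agents whose success probability is private on just one task. For mechanisms that never pay more than a task's reward, we also identify the source of the loss. If an agent's positive success probabilities on a task vary by a factor of at most $\rho$ across types, the worst-case ratio in this class is $\Theta(\min\{\rho,\ln n/\ln\ln n\})$, and it is at most $24$ when only costs are private.
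\end{abstract}

\section{Introduction}

A principal who outsources work rarely knows how capable a contractor is, and cannot see whether a hired contractor actually works. Algorithmic contract theory has studied these two difficulties together, first for one agent~\cite{GSW21,ADT21} and then for several~\cite{CMG23,CBCG24}. With several agents, the designer must also choose a notion of truthfulness. In a Bayesian incentive-compatible (BIC) mechanism, honesty is optimal for an agent who shares the principal's prior, knows nothing more about its competitors, and expects them to be honest. In a dominant-strategy incentive-compatible (DSIC) mechanism, honesty is optimal whatever the competitors report. Contractors often know each other better than the principal knows them, so the second guarantee is the safer one.

Bollini, Castiglioni and Marchesi~\cite{BCM26} recently introduced a model of task assignment in which both success probabilities and effort costs are private. For one task, they prove that dominant strategies cost the principal nothing. For several tasks, they approximate the best BIC profit when the number of agents is constant, and give no guarantee for DSIC mechanisms. Auction theory suggests that little should be lost. When bidders have independent values for several items, BIC and DSIC revenues can differ~\cite{Yao17}, but for additive or unit-demand bidders they stay within a constant factor~\cite{Yao15,CDW16}. However, a seller earns the same price whoever buys, whereas the profit from a contract depends on who accepts it. This leads to the question that we study:
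\begin{quote}
When many tasks must be assigned, how much profit does the principal give up by insisting on dominant strategies, and which private information is responsible?
\end{quote}

\subsection{Our Contributions}

We work in the multi-task model of~\cite{BCM26}, with $N$ independent agents, $M$ tasks and at most $K$ types per agent, and write $n=\min\{N,M,K\}$. Mechanisms may randomize, and agents evaluate a report in expectation over the mechanism's lottery. The \emph{price of dominant strategies} is the worst-case ratio between the supremum BIC profit and the supremum DSIC profit. Our main result, Theorem~\ref{thm:main}, determines it up to lower-order terms:
\[
\PDS(N,M,K)=(1+o(1))\,\frac{\ln n}{\ln\ln n}\qquad\text{as } n\to\infty .
\]
The loss is therefore unbounded, and it stays bounded exactly when at least one of the three parameters does.

\paragraph{A dominant-strategy mechanism for any number of agents}
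Every BIC mechanism has a DSIC counterpart in which all interim assignment probabilities, expected payments and utilities are divided by one common factor of $(1+o(1))\ln n/\ln\ln n$. A DSIC mechanism within this factor of the supremum BIC profit can be computed and run in polynomial time, without enumerating type profiles. Each agent faces one precomputed menu, and the other reports decide only whether this menu is open or closed.

\paragraph{A matching lower bound}
No DSIC mechanism improves the leading constant, even with arbitrarily large payments. In our instance, one valuable task attracts rare experts and many unproductive types. A BIC mechanism diverts the unproductive types to side tasks, each of which is usually free. A DSIC mechanism must divert them for every profile of the other agents, and in almost every profile some side tasks are heavily crowded.

\paragraph{The role of private success probabilities}
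Call a mechanism \emph{subsidy-free} if no success payment exceeds the reward of the task, as with the usual linear contracts. Let $\rho$ bound the ratio between any two positive success probabilities that the same agent may have on the same task. Among subsidy-free mechanisms, the price of dominant strategies is
\[
\Theta\left(\min\left\{\rho,\ \frac{\ln n}{\ln\ln n}\right\}\right).
\]
The bound in terms of $\rho$ is $8\rho+16$, and it is also achieved in polynomial time. In this class, private costs alone thus lose a factor of at most $24$, however they are correlated across tasks.

We leave two questions open. We do not know whether the $O(\rho)$ bound extends to BIC mechanisms that use subsidies. We also do not know whether the price remains unbounded when each agent's parameters are independent across tasks, which they are not in our lower bound.

\subsection{Related Work}

The closest work is~\cite{BCM26}. We use its model, its representation of mechanisms by probability-weighted payments, and its observation that averaging payments can only make deviations less attractive. Its example without an optimal mechanism already uses a second task to draw an unproductive type away from the first, and our lower bound builds on that idea. Other algorithms for Bayesian multi-agent contracts~\cite{CMG23,CBCG24} work with an explicit list of type profiles. We are not aware of an earlier comparison between BIC and DSIC profits for multi-task contracts.

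BIC and DSIC implementation are equivalent for independent, one-dimensional private values with linear utilities~\cite{MV10,GGKMS13}, and~\cite{GGKMS13} shows by example that the equivalence can fail outside this setting. For multi-item revenue, \cite{Yao17} exhibits a gap of two percent, and the comparison is pursued in~\cite{LLW26,Cost26}. The constant upper bounds of~\cite{Yao15,CDW16} assume independence across items.

Our mechanisms start from the ex ante relaxation of Alaei~\cite{Ala14}. The rule that closes menus in Section~\ref{sec:upper} adapts the size-ordered alteration used for sparse packing programs~\cite{BKNS12,CQT20}. Section~\ref{sec:spread} follows the plan of contention resolution for revenue~\cite{CRTT23,CCD25}, which redesigns each buyer's mechanism to respect ex ante quotas. The benchmarks in those papers are item pricings and buy-many mechanisms, whereas our menus contain arbitrary lotteries. We also use the standard device of returning part of the profit to the agent~\cite{MP17,DRT21}, and a moving barrier in the style of~\cite{BSS12}.

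\section{Preliminaries}\label{sec:pre}

\subsection{Multi-Task Setting}

Each agent $i\in[N]$ has a set $\Theta_i$ of at most $K$ types. Types are independent across agents, and $\theta_i$ has probability $\mu_{\theta_i}>0$. An agent of type $\theta_i$ who works on task $m$ bears a cost $c_{\theta_i,m}\in[0,1]$ and succeeds with probability $p_{\theta_i,m}\in[0,1]$. An agent who does not work bears no cost and fails. Each success is worth $1$ to the principal.

A mechanism $(y,\sigma)$ maps a report profile $\theta$ to a distribution $y(\theta)$ over matchings $t$ of agents to tasks, and to payments $\sigma_i(t|\theta)\ge0$ due on success. We write $t_i=\varnothing$ for an unmatched agent and set $p_{\theta_i,\varnothing}=c_{\theta_i,\varnothing}=0$. An agent chooses whether to work after seeing its task and payment. Hence, with $[r]_+=\max\{r,0\}$, the utility of type $\theta_i$ from reporting $\hat\theta_i$ against $\theta_{-i}$ is
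\[
U_i(\hat\theta_i\mid\theta_i,\theta_{-i})=\E_{t\sim y(\hat\theta_i,\theta_{-i})}\Big[\big[\sigma_i(t|\hat\theta_i,\theta_{-i})\,p_{\theta_i,t_i}-c_{\theta_i,t_i}\big]_+\Big].
\]
The mechanism is DSIC if the report $\hat\theta_i=\theta_i$ maximizes this quantity for every $\theta_{-i}$, and BIC if that report maximizes its expectation over $\theta_{-i}$. All mechanisms are required to be individually rational, meaning that $\sigma_i(t|\theta)p_{\theta_i,t_i}\ge c_{\theta_i,t_i}$ whenever $y(t|\theta)>0$. The \emph{profit} and the \emph{surplus} of a mechanism are, respectively,
\[
\E\sum_i p_{\theta_i,t_i}\big(1-\sigma_i(t|\theta)\big)
\qquad\text{and}\qquad
\E\sum_i \big(p_{\theta_i,t_i}-c_{\theta_i,t_i}\big).
\]
Profit equals surplus minus the agents' expected utilities.

Let $\SB$ and $\SD$ be the supremum profits of BIC and DSIC mechanisms. We define $\PDS(N,M,K)$ as the supremum of $\SB/\SD$ over instances with $\SB>0$ and at most $N$ agents, $M$ tasks and $K$ types per agent. A mechanism is \emph{subsidy-free} if all its payments are at most $1$. The supremum profits in this class are $\SBF$ and $\SDF$.

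\subsection{Menus}

Fix an agent, and denote its types by $\theta$ and $\tau$. An \emph{offer} is a pair $(x,\beta)\in\mathbb R_+^M\times\mathbb R_+^M$ such that $\sum_m x_m\le1$, and $\beta_m=0$ whenever $x_m=0$. It assigns task $m$ with probability $x_m$ and success payment $\beta_m/x_m$.

\begin{definition}
A \emph{menu} consists of an offer $(x_\theta,\beta_\theta)$ for each type $\theta$, such that
\begin{align}
\beta_{\theta,m}p_{\theta,m}-x_{\theta,m}c_{\theta,m}&\ge0 &&\forall\,\theta,m,\label{eq:ir}\\
u_\theta:=\sum_m\big(\beta_{\theta,m}p_{\theta,m}-x_{\theta,m}c_{\theta,m}\big)&\ge\sum_m\big[\beta_{\tau,m}p_{\theta,m}-x_{\tau,m}c_{\theta,m}\big]_+ &&\forall\,\theta,\tau.\label{eq:ic}
\end{align}
Its \emph{profit} is $\sum_\theta\mu_\theta\pi_\theta$, where $\pi_\theta=\sum_m p_{\theta,m}(x_{\theta,m}-\beta_{\theta,m})$. Its \emph{load} on task $m$ is $q_m=\sum_\theta\mu_\theta x_{\theta,m}$. It is subsidy-free if $\beta_\theta\le x_\theta$ for all $\theta$.

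A \emph{menu system} consists of one menu per agent, with loads satisfying $\sum_i q_{i,m}\le1$ for every task $m$. Its \emph{value} is the sum of the profits of its menus.
\end{definition}

Multiplying all offers of a menu by the same factor in $[0,1]$ gives another menu. The factor $0$ gives the \emph{empty} menu. The following lemma lets us pass between menus and mechanisms.

\begin{lemma}\label{lem:menus}
Given a mechanism, let the offer to agent $i$ at profile $\theta$ be $x_m=\Pr[t_i=m]$ and $\beta_m=\E[\sigma_i(t|\theta)\mathbf 1\{t_i=m\}]$, where $t\sim y(\theta)$. Its average over $\theta_{-i}$ is the \emph{interim offer} to $\theta_i$.
\begin{enumerate}
\item[(a)] The interim offers of a BIC mechanism form a menu system whose value is the profit of the mechanism.
\item[(b)] In a DSIC mechanism, the offers to agent $i$ form a menu for every fixed $\theta_{-i}$.
\item[(c)] Suppose that a menu is given for every $i$ and $\theta_{-i}$, and that at every profile the selected offers assign each task with total probability at most $1$. Then some DSIC mechanism has these offers. Its lottery at a profile can be computed from the selected offers in polynomial time.
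\end{enumerate}
All three statements preserve the property of being subsidy-free.
\end{lemma}
\begin{proof}
For (a) and (b), averaging individual rationality gives~\eqref{eq:ir}. Truthful utility and profit are linear in the offers. By convexity of $[\cdot]_+$, the utility of a misreport is at least the right-hand side of~\eqref{eq:ic}. The loads sum to at most $1$ because each task is assigned at most once.

For (c), the selected probabilities form a nonnegative matrix whose rows and columns sum to at most $1$. By the Birkhoff--von Neumann theorem, this matrix is a convex combination of matchings, which can be found in polynomial time. Pay $\beta_m/x_m$ to an agent who completes task $m$. The utility of any report is then exactly the right-hand side of~\eqref{eq:ic}, so the mechanism is DSIC. It is individually rational by~\eqref{eq:ir}.
\end{proof}

Menu systems have polynomial size and can be optimized by linear programming. We defer the details to Appendix~\ref{app:lp}.

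\begin{lemma}\label{lem:lp}
For $\epsilon\in(0,1)$, a menu system of value at least $(1-\epsilon)\SB$ can be computed in time polynomial in the instance size and $\log(1/\epsilon)$. A subsidy-free menu system of value at least $\SBF$ can be computed in polynomial time.
\end{lemma}

\section{A Dominant-Strategy Mechanism for Any Number of Agents}\label{sec:upper}

A menu system respects the supply of tasks only on average. Deleting the offers that involve an overloaded task does not repair this, because their types move to other offers, where they may be unproductive. We instead keep each menu whole or close it entirely.

Let $L=L(n)$ be the least integer $L\ge4$ such that $(L/e)^L\ge nL$. Then $L(n)$ is nondecreasing and equals $(1+o(1))\ln n/\ln\ln n$. Given a menu system, let $X_{i,m}=\max_{\theta_i}x_{i,\theta_i,m}$ be the largest share of task $m$ that agent $i$ can request. We say that agent $i$ is \emph{blocked} at $\theta_{-i}$ if, for some task $m$ with $X_{i,m}>0$,
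\begin{equation}\label{eq:block}
\sum_{j\ne i:\ X_{j,m}\le X_{i,m}}x_{j,\theta_j,m}>L .
\end{equation}
A small request can thus be blocked only by many small requests. This is what makes the following bound depend on the smallest of $N$, $M$ and $K$.

\begin{lemma}\label{lem:block}
At every profile, the requests $x_{i,\theta_i,m}$ of the unblocked agents sum to at most $L+1$ on each task $m$. Each agent is blocked with probability at most $1/L$.
\end{lemma}
\begin{proof}
Fix a task $m$. Among the unblocked agents with $X_{i,m}>0$, if any, let $i$ have the largest $X_{i,m}$. All the other unblocked agents appear in the sum~\eqref{eq:block} for $i$, which is at most $L$. Agent $i$ adds at most $1$. This proves the first claim.

Now fix $i$ and $m$ with $X:=X_{i,m}>0$, and let $Q_m=\sum_j q_{j,m}\le1$. The sum in~\eqref{eq:block} has independent terms in $[0,X]$ and mean at most $Q_m$. By the Chernoff bound, it exceeds $L$ with probability at most $z^{1/X}$, where
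\[
z=(eQ_m/L)^L\le Q_m(e/L)^L\le 1/e .
\]
Since $X\le1$, we have $z^{1/X}\le z\,e^{1-1/X}\le zX$. Therefore
\[
\Pr[i\text{ is blocked}]\le (e/L)^L\sum_m X_{i,m}Q_m .
\]
The last sum is at most $M$, at most $\sum_m Q_m\le N$, and at most $\sum_m X_{i,m}\le\sum_{\theta_i}\sum_m x_{i,\theta_i,m}\le K$. The probability is thus at most $n(e/L)^L\le1/L$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Lambda=L(n)+3$.
\begin{enumerate}
\item[(a)] For every BIC mechanism, there is a DSIC mechanism whose interim offers are exactly $1/\Lambda$ times the original ones. In particular, the profit, the surplus and all interim utilities are divided by $\Lambda$. If the first mechanism is subsidy-free, so is the second.
\item[(b)] A DSIC mechanism with profit at least $\SB/\Lambda$ can be computed, and evaluated at any profile, in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a menu system and constants $f_i\in[0,1/(L+1)]$. Give agent $i$ the empty menu when it is blocked, and its own menu scaled by $f_i$ otherwise. The menu of agent $i$ depends only on $\theta_{-i}$, so Lemmas~\ref{lem:block} and~\ref{lem:menus}(c) yield a DSIC mechanism. If $\omega_i\ge1-1/L$ is the probability that $i$ is unblocked, its interim offers are $f_i\omega_i$ times those of the system. Since $L\ge4$, setting $\epsilon=1/(L^2+2L)$ gives
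\[
(1-\epsilon)\,\frac{1-1/L}{L+1}\ \ge\ \frac1{L+3}.
\]
For (a), use the system from Lemma~\ref{lem:menus}(a) and $f_i=1/(\Lambda\omega_i)$, which is at most $1/(L+1)$ by this inequality. For (b), use the system from Lemma~\ref{lem:lp}, replace every menu of negative profit by the empty menu, and set $f_i=1/(L+1)$. The same inequality bounds the profit.
\end{proof}

\section{Price of Dominant Strategies}\label{sec:lower}

We now prove that the factor in Theorem~\ref{thm:upper} is asymptotically optimal.

\subsection{The instance}

Fix an integer $\ell\ge2$ and reals $\delta\in(0,1/2]$ and $\rho\in[1,\ell^2]$. Define
\[
S=\big\lceil(2\ell/\delta)^{\ell+4}\big\rceil,\qquad N=S\ell^2,\qquad g=\frac{2\delta}{N},\qquad v=\rho g,\qquad w=(1+\delta)g .
\]
Note that $v\le\delta$ and $w\le1$. There is a \emph{main task} $0$, and there are \emph{side tasks} $1,\dots,S$. The $N$ agents are identically distributed. Every type succeeds with probability $1$ on every side task, and the remaining parameters are as follows.
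\begin{center}
\begin{tabular}{l|cccc}
Type & Probability & $p$ on task $0$ & $c$ on task $0$ & $c$ on side task $k$\\ \hline
expert $\mathrm E$ & $\delta/N$ & $1$ & $v$ & $1$\\
lemon $j$, for each $j\in[S]$ & $\delta/N$ & $1/\rho$ & $0$ & $1-w\,\mathbf 1\{k=j\}$\\
idle $\mathrm I$ & $1-(S+1)\delta/N$ & $1$ & $1$ & $1$
\end{tabular}
\end{center}
The idle type has probability at least $1/2$. The numbers of tasks and of types are both at most $N$.

A lemon gains $g$ from the expert's cheapest contract, and slightly more from the full reward of its own side task. In a Bayesian mechanism, this is enough to separate the types.

\begin{lemma}\label{lem:bic}
Some subsidy-free BIC mechanism has profit at least $\delta(1-\delta)^2$.
\end{lemma}
\begin{proof}
Give the main task to a uniformly random reported expert, with payment $v$. Give side task $j$ to a uniformly random reported lemon $j$, with payment $1$. A task with no such report stays unassigned. This mechanism is individually rational.

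Experts and idle agents obtain utility $0$ from every report. A truthful lemon $j$ faces a random number $Z$ of competitors with $\E Z\le\delta$. By Jensen's inequality, its utility is $w\,\E[1/(1+Z)]\ge w/(1+\delta)=g$. It obtains at most $v/\rho=g$ by claiming to be an expert, and $0$ from any other report. The mechanism is therefore BIC.

Side tasks yield zero profit. An expert is present with probability at least $1-e^{-\delta}\ge\delta(1-\delta)$, and the principal then earns $1-v\ge1-\delta$.
\end{proof}

\subsection{Bounding the dominant-strategy profit}

A menu that offers the main task to the expert has only three ways to satisfy lemon $j$. It can give the lemon the main task, give it side task $j$, or pay a subsidy that the idle type can also collect.

\begin{lemma}\label{lem:three}
In any menu for this instance, let $a=x_{\mathrm E,0}$, $b_j=x_{j,0}$ and $z_j=x_{j,j}$, and let $r=u_{\mathrm I}$ be the utility of the idle type. Then, for every $j\in[S]$,
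\[
[a-r/g]_+\le b_j+(1+\delta)z_j .
\]
\end{lemma}
\begin{proof}
Let $s=\sum_{k\ge1}(\beta_{\mathrm E,k}-x_{\mathrm E,k})$, which is nonnegative by~\eqref{eq:ir}. We apply~\eqref{eq:ic} three times. The expert does not prefer the offer of lemon $j$, so
\[
\beta_{\mathrm E,0}-av+s\ge\beta_{j,0}-b_jv .
\]
Lemon $j$ does not prefer the expert's offer. Together with $\rho\ge1$ and the previous inequality, this gives
\[
u_j\ge\frac{\beta_{\mathrm E,0}}{\rho}+s\ge\frac{\beta_{\mathrm E,0}+s}{\rho}\ge\frac{\beta_{j,0}}{\rho}+(a-b_j)g .
\]
The idle type does not prefer the offer of lemon $j$, so
\[
u_j=\frac{\beta_{j,0}}{\rho}+wz_j+\sum_{k\ge1}(\beta_{j,k}-x_{j,k})\le\frac{\beta_{j,0}}{\rho}+wz_j+r .
\]
Hence $(a-b_j)g\le wz_j+r$. The claim follows on dividing by $g$, because $b_j,z_j\ge0$.
\end{proof}

Under dominant strategies, this inequality holds for every profile of the other agents. We may therefore choose $j$ after seeing that profile, and we choose the side tasks that are already crowded.

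\begin{lemma}\label{lem:dsic}
Every DSIC mechanism has profit at most
\[
\frac{\delta(1+\delta)}{\ell}+\frac{5\delta}{\ell^2}+\frac1\rho .
\]
If the mechanism is subsidy-free, the same bound holds for its surplus.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:menus}(b), agent $i$ faces a menu at each $\theta_{-i}$. Let $a_i,b_{i,j},z_{i,j},r_i$ be the quantities of Lemma~\ref{lem:three} for this menu, and let $\bar a_i=[a_i-r_i/g]_+\in[0,1]$. These are functions of $\theta_{-i}$, so they are independent of $\theta_i$.

\paragraph{Reduction to $\bar a_i$}
Only three kinds of assignment create surplus. An expert on the main task creates at most $1$, a lemon on the main task creates $1/\rho$, and lemon $j$ on side task $j$ creates $w$. All utilities are nonnegative, and an agent is idle with probability at least $1/2=\delta/(Ng)$. The profit is therefore at most
\begin{equation}\label{eq:profit}
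\frac{\delta}{N}\sum_i\E[a_i]+\frac1\rho+Sw-\frac12\sum_i\E[r_i]
\ \le\ \frac{\delta}{N}\sum_i\E[\bar a_i]+\frac1\rho+\frac{3\delta}{\ell^2}.
\end{equation}
In a subsidy-free mechanism $r_i=0$, and so~\eqref{eq:profit} also bounds the surplus.

\paragraph{Many side tasks are crowded}
Let $C_i$ be the set of $j\in[S]$ such that at least $\ell$ agents other than $i$ are lemons $j$. The probability $\gamma=\Pr[j\in C_i]$ satisfies
\[
\gamma\ge\binom{N-1}{\ell}\Big(\frac\delta N\Big)^{\ell}\Big(1-\frac\delta N\Big)^{N}\ge\frac12\Big(\frac{\delta}{2\ell}\Big)^{\ell}.
\]
Thus $h:=\E|C_i|=S\gamma\ge8\ell^4/\delta^4$.

For $k\ne j$, the number of lemons $k$, conditioned on the number of lemons $j$, is a binomial variable that is stochastically decreasing in the latter number. The events $j\in C_i$ are therefore pairwise nonpositively correlated, and $\mathrm{Var}\,|C_i|\le h$. Since $\bar a_i\in[0,1]$, we get $\E[\bar a_i(h-|C_i|)]\le\sqrt h$. Summing Lemma~\ref{lem:three} over $j\in C_i$ then gives
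\begin{equation}\label{eq:sum}
h\,\E[\bar a_i]\le\sqrt h+\E\big[\bar a_i|C_i|\big]\le\sqrt h+\E\sum_{j\in C_i}b_{i,j}+(1+\delta)\,\E\sum_{j\in C_i}z_{i,j}.
\end{equation}

\paragraph{Supply constraints}
The main task goes to a lemon with probability $\frac\delta N\sum_i\sum_j\E[b_{i,j}]$. Hence
\begin{equation}\label{eq:b}
\sum_i\E\sum_{j\in C_i}b_{i,j}\le\frac N\delta .
\end{equation}
Let $Z_j$ be the number of lemons $j$ among all $N$ agents. The quantity $\frac\delta N\sum_i\E[\mathbf 1\{j\in C_i\}z_{i,j}]$ is the probability that $Z_j\ge\ell+1$ and side task $j$ goes to a lemon $j$. It is at most
\[
\Pr[Z_j\ge\ell+1]\le\frac{\E[Z_j\mathbf 1\{Z_j\ge\ell+1\}]}{\ell+1}
=\frac{\sum_i\Pr[\theta_i=j\text{ and }j\in C_i]}{\ell+1}=\frac{\delta\gamma}{\ell+1}.
\]
Summing over $j$, we obtain
\begin{equation}\label{eq:z}
\sum_i\E\sum_{j\in C_i}z_{i,j}\le\frac{Nh}{\ell+1}.
\end{equation}
Finally, sum~\eqref{eq:sum} over $i$, apply~\eqref{eq:b} and~\eqref{eq:z}, and divide by $Nh$:
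\[
\frac1N\sum_i\E[\bar a_i]\le\frac1{\sqrt h}+\frac1{\delta h}+\frac{1+\delta}{\ell+1}\le\frac{2}{\ell^2}+\frac{1+\delta}{\ell}.
\]
Substituting into~\eqref{eq:profit} completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
As $n=\min\{N,M,K\}\to\infty$,
\[
\PDS(N,M,K)=(1+o(1))\,\frac{\ln n}{\ln\ln n}.
\]
The lower bound holds for identically distributed agents whose success probability is public on all tasks but one, and even if only the BIC mechanism is required to be subsidy-free.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, fix $\delta$ and take the largest $\ell$ such that $\ell^2\lceil(2\ell/\delta)^{\ell+4}\rceil\le n$. Then $\ell=(1+o(1))\ln n/\ln\ln n$, and the instance has at most $n$ agents, tasks and types. With $\rho=\ell^2$, Lemmas~\ref{lem:bic} and~\ref{lem:dsic} give
\[
\frac{\SBF}{\SD}\ \ge\ \ell\cdot\frac{(1-\delta)^2}{1+\delta+(5+1/\delta)/\ell}.
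\]
Let $n\to\infty$, and then $\delta\to0$.
\end{proof}

In private-value auctions, dominant strategies cost no surplus, thanks to the VCG mechanism. Subsidy-free contracts behave differently.

\begin{corollary}
Among subsidy-free mechanisms, the worst-case ratio between the supremum BIC surplus and the supremum DSIC surplus is also $(1+o(1))\ln n/\ln\ln n$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(a). For the lower bound, surplus is at least profit, so we can repeat the previous proof with the second claim of Lemma~\ref{lem:dsic}.
\end{proof}

\section{Bounded Uncertainty about Success Probabilities}\label{sec:spread}

The lower bound needs lemons that are much less productive than experts. We show that, for subsidy-free mechanisms, any large gap needs such types.

\begin{definition}
An instance has \emph{spread} at most $\rho\ge1$ if $p_{\theta_i,m}\le\rho\,p_{\theta_i',m}$ for every agent $i$, task $m$ and types $\theta_i,\theta_i'\in\Theta_i$ with $p_{\theta_i',m}>0$.
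\end{definition}

Instances in which only costs are private have spread $1$. Our mechanism visits the agents in order, and redesigns each menu to fit the capacity that remains.

\subsection{Repairing a menu}

When some offers no longer fit, their types will choose other offers. The next lemma keeps the resulting loads under control, while retaining half of the profit from the types whose offers still fit.

\begin{lemma}\label{lem:repair}
Suppose that the spread is at most $\rho$, and let $(x,\beta)$ be a subsidy-free menu with loads $q$. Given caps $\kappa\in\mathbb R_+^M$, let $F=\{\theta:x_\theta\le\kappa\}$. There is a subsidy-free menu $(x',\beta')$ with $x'_\theta\le\kappa$ for all $\theta$, with loads at most $\rho q$, and with profit at least $\frac12\sum_{\theta\in F}\mu_\theta\pi_\theta$.
\end{lemma}
\begin{proof}
If $F=\emptyset$, take the empty menu. Otherwise, note that the subsidy-free menus that respect the caps form a polytope containing the empty menu. By linear programming duality applied to the load constraints, it suffices to find, for every $\lambda\in\mathbb R_+^M$, a menu in this polytope such that
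\begin{equation}\label{eq:lagr}
\sum_\theta\mu_\theta\big(\pi'_\theta-\lambda\cdot x'_\theta\big)+\rho\,\lambda\cdot q\ \ge\ \frac12\sum_{\theta\in F}\mu_\theta\pi_\theta .
\end{equation}

Let $\underline p_m$ be the agent's least positive success probability on task $m$, or $1$ if there is none. We return half of the principal's share to the agent and deduct a fee for each task, by setting
\[
\tilde\beta_{\tau,m}=\frac{x_{\tau,m}+\beta_{\tau,m}}2-\frac{\lambda_m}{\underline p_m}\,x_{\tau,m}\qquad(\tau\in F).
\]
For each type $\theta$, choose $\tau\in F$ and $J\subseteq[M]$ to maximize
\[
V_\theta(\tau,J)=\sum_{m\in J}\big(\tilde\beta_{\tau,m}p_{\theta,m}-x_{\tau,m}c_{\theta,m}\big),
\]
keeping in $J$ only the tasks whose terms are strictly positive. Let $(x'_\theta,\beta'_\theta)$ equal $(x_\tau,\tilde\beta_\tau)$ on $J$ and zero elsewhere. For $m\in J$ we have $p_{\theta,m}>0$ and $0<\tilde\beta_{\tau,m}\le x_{\tau,m}$. These offers are therefore subsidy-free, respect the caps and satisfy~\eqref{eq:ir}. Any misreport gives $\theta$ a utility of the form $V_\theta(\tau',J')$, so they also satisfy~\eqref{eq:ic}.

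Fix a type $\theta$ with its choice $(\tau,J)$, and let
\[
d_\theta=\frac12\sum_{m\in J}p_{\theta,m}(x_{\tau,m}-\beta_{\tau,m}).
\]
We have $d_\theta\ge0$ because the original menu is subsidy-free. Since $p_{\theta,m}\ge\underline p_m$ on $J$, the fees cover $\lambda\cdot x'_\theta$, and so
\[
\pi'_\theta-\lambda\cdot x'_\theta\ge d_\theta .
\]
Constraint~\eqref{eq:ic} for the original menu gives $V_\theta(\tau,J)\le u_\theta+d_\theta$. If $\theta\in F$, then $p_{\theta,m}\le\rho\,\underline p_m$ also gives
\[
V_\theta(\tau,J)\ge V_\theta(\theta,[M])\ge u_\theta+\frac{\pi_\theta}2-\rho\,\lambda\cdot x_\theta .
\]
Hence $d_\theta\ge\pi_\theta/2-\rho\,\lambda\cdot x_\theta$ for $\theta\in F$, and $d_\theta\ge0$ for all other types. Averaging over types proves~\eqref{eq:lagr}.
\end{proof}

\subsection{A sequential mechanism}

An offer may involve many tasks, and it fits only if all of them have room. We therefore need a request of size $x$ to fail with probability $O(x)$, so that a union bound over tasks applies. We achieve this by releasing capacity gradually and tracking the reciprocal of the unused capacity.

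\begin{theorem}\label{thm:spread}
If the spread is at most $\rho$, there is a subsidy-free DSIC mechanism with profit at least $\SBF/(8\rho+16)$. It can be evaluated at any profile in polynomial time.
\end{theorem}
\begin{proof}
We may take $\rho$ to be the least valid bound on the spread, which is a ratio of input numbers. Take the subsidy-free system of Lemma~\ref{lem:lp}, with loads $q_{i,m}$ and value $R\ge\SBF$. Give each task $m$ an initial slack $s_{0,m}=4$. For $i=1,\dots,N$, do the following.
\begin{enumerate}
\item Raise the slack of each task to $\bar s_{i,m}=s_{i-1,m}+2\rho q_{i,m}$.
\item Compute a most profitable subsidy-free menu for agent $i$ with caps $\bar s_{i,m}/2$ and loads at most $\rho q_{i,m}$.
\item Let $Y_{i,m}$ be the probability of task $m$ in the offer for the reported type, and set $s_{i,m}=\bar s_{i,m}-Y_{i,m}$.
\end{enumerate}
The slacks stay positive, so $\sum_iY_{i,m}\le4+2\rho$ at every profile. The menu of agent $i$ depends only on earlier reports. After scaling all menus by $1/(4+2\rho)$, Lemma~\ref{lem:menus}(c) gives a subsidy-free DSIC mechanism.

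\paragraph{Slacks are rarely small}
Condition on the first $i-1$ types, and drop the indices $i$ and $m$. We have $Y\le\bar s/2$ and, by independence, $\E Y\le\rho q$. Using $1/(1-z)\le1+2z$ for $z\in[0,1/2]$,
\[
\E\Big[\frac1{\bar s-Y}\Big]\le\frac{\bar s+2\rho q}{\bar s^{\,2}}\le\frac1{\bar s-2\rho q}=\frac1{s_{i-1,m}}.
\]
By induction, $\E[1/\bar s_{i,m}]\le\E[1/s_{i-1,m}]\le1/4$ for all $i$ and $m$.

\paragraph{Profit}
Fix a type $\theta_i$. By Markov's inequality, its offer in the original system violates some cap with probability at most
\[
\sum_m\Pr\big[2x_{i,\theta_i,m}/\bar s_{i,m}>1\big]\le\sum_m\frac{x_{i,\theta_i,m}}2\le\frac12 .
\]
The profits $\pi_{\theta_i}$ are nonnegative. By Lemma~\ref{lem:repair}, the menu of Step~2 thus has expected profit at least $\frac14\sum_{\theta_i}\mu_{\theta_i}\pi_{\theta_i}$. Summing over agents and scaling gives a profit of at least $R/(8\rho+16)$.

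\paragraph{Running time}
Step~2 is a linear program of polynomial size, as in Appendix~\ref{app:lp}. Select a basic optimal solution by a fixed rule. Only the right-hand sides depend on earlier reports. By Cramer's rule, each iteration therefore adds polynomially many bits to a common denominator of the slacks.
\end{proof}

The linear dependence on $\rho$ cannot be improved until it reaches the bound of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:tight}
Let $\rho\ge1$ and $n=\min\{N,M,K\}\ge16$. Over instances with $\SBF>0$, spread at most $\rho$, and at most $N$ agents, $M$ tasks and $K$ types per agent,
\[
\sup\frac{\SBF}{\SDF}=\Theta\left(\min\left\{\rho,\ \frac{\ln n}{\ln\ln n}\right\}\right),
\]
with absolute implied constants. For $\rho=1$, the ratio is at most $24$.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorems~\ref{thm:upper}(a) and~\ref{thm:spread}. The ratio is always at least $1$, so for the lower bound we may assume that $n$ is large. Use the instance of Section~\ref{sec:lower} with $\delta=1/2$, with $\ell$ chosen as in the proof of Theorem~\ref{thm:main}, and with spread $\rho'=\min\{\rho,\ell^2\}$. Lemma~\ref{lem:bic} gives $\SBF\ge1/8$, and Lemma~\ref{lem:dsic} gives
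\[
\SDF\le\frac2\ell+\frac1{\rho'}\le\frac3{\min\{\rho,\ell\}}.
\]
The ratio is thus at least $\min\{\rho,\ell\}/24$.
\end{proof}

\appendix
\section{Omitted Proof from Section~\ref{sec:pre}}\label{app:lp}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
We may require $x_{\theta,m}=\beta_{\theta,m}=0$ whenever $p_{\theta,m}=0$. Indeed, by~\eqref{eq:ir}, zeroing these coordinates changes neither $u_\theta$ nor $\pi_\theta$. It can only lower the loads and the utilities of misreports.

Now drop the condition that $\beta_{\theta,m}=0$ whenever $x_{\theta,m}=0$. Replace each positive part in~\eqref{eq:ic} by a nonnegative variable that is at least its argument. Maximizing the value becomes a linear program of polynomial size. By Lemma~\ref{lem:menus}(a), its optimum $R$ satisfies $\SB\le R\le N$. In the subsidy-free case we add the constraints $\beta\le x$. These imply the dropped condition, so an optimal solution is a subsidy-free menu system of value at least $\SBF$.

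In the general case we restore the condition by mixing, as in~\cite{CBCG24,BCM26}. If $R=0$, output empty menus. Otherwise, let $A$ be the maximum of $1$ and all ratios $c_{\theta,m}/p_{\theta,m}$ with $p_{\theta,m}>0$. For every agent, set
\[
x^\circ_{\theta,m}=\frac{\mathbf 1\{p_{\theta,m}>0\}}{NM},\qquad \beta^\circ_{\theta,m}=A\,x^\circ_{\theta,m}.
\]
Each type receives every task that it can complete, on terms that are the same for all types and cover its cost. This is therefore a menu system, and its value is at least $-A$.

Mix this system, with weight $\eta=\epsilon R/(R+A)$, into an optimal solution of the linear program. The mixture is feasible for the program. It has $x_{\theta,m}>0$ whenever $p_{\theta,m}>0$, and $\beta_{\theta,m}=0$ otherwise, so it is a menu system. Its value is at least $(1-\eta)R-\eta A=(1-\epsilon)R$. After rounding $\epsilon$ down to a power of two, all numbers have length polynomial in the instance size and $\log(1/\epsilon)$.
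\end{proof}

\end{document}
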